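\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\T}{\top}
\newcommand{\A}{\mathcal{A}}
\newcommand{\emp}{\varnothing}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\kl}{kl}

\title{Nearly pure equilibria and linear convergence of the centering trick for extensive-form games with randomly perturbed linear terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The excessive gap technique (EGT) solves two-player zero-sum extensive-form games with an error of order $1/k$ after $k$ iterations. Habara, Fukuda and Yamashita observed that it becomes much faster when its prox-function is centered at an approximate solution, and left the explanation open. Known linear rates for restarted methods depend on condition numbers, and the existing smoothed analysis of these numbers gives bounds polynomial in the dimension.

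We study games with perfect recall in which each sequence receives an independent Laplace bonus of scale $\sigma$, that is, the linear terms of the sequence form are perturbed. Consider matrix games, or Bayesian games whose prior is at most a constant times the product of its marginals, with payoffs in $[-1,1]$, $n$ sequences and $\sigma\le1$. First, the exact equilibrium of the perturbed game is pure except for an expected $O(\sigma^{-2})$ actions, whatever the numbers of types and actions. This is tight up to a logarithm. Second, with probability $1-\delta$, EGT with repeated centering of a new prox-function converges linearly, using $O(\sigma^{-6}\delta^{-2}\ln^4n)$ iterations per bit of accuracy. For fixed $\sigma$ and $\delta$ and inverse-polynomial type probabilities, this gives the exact equilibrium in nearly linear time. Both results hold for all extensive-form games with polynomial dependence on three weighted size parameters. Third, the original entropic centering trick, when repeated, needs a number of iterations per bit that is polynomial in $1/\sigma$, $1/\delta$, $\ln n$, the largest payoff entry and the $L_1$-radius of the strategy sets.
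\end{abstract}

\section{Introduction}

This paper asks how fast a smoothing method can solve a large game to high accuracy. We consider extensive-form games with two players, zero sum and perfect recall. Their equilibria solve a bilinear saddle-point problem with one variable for each \textit{sequence}, that is, for each pair of an information set and an action. The number $n$ of sequences is large when the players have many private hands or many actions.

The \textit{excessive gap technique} (EGT)~\cite{nesterov05,hoda} reaches error $\e$ in $O(1/\e)$ iterations. The hidden constant has been reduced by better prox-functions~\cite{farina,habara,fan}. In the bound of Habara, Fukuda and Yamashita~\cite{habara} it is $\norm{A}M_Q^2\ln n$, where $\norm A$ is the largest absolute entry of the payoff matrix and $M_Q$ is the largest $L_1$-norm of a strategy. The same paper introduced the \textit{centering trick}, which restarts EGT with a prox-function minimized at an approximate solution. The trick gave large gains in experiments, and its analysis was left open.

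No method can combine a linear rate with a polylogarithmic dependence on $n$ in the worst case. Already for matrix games, about $\e^{-2/3}$ matrix-vector products are necessary and sufficient in high dimension~\cite{kornowski,wu,karmarkar}. Euclidean restarts do converge linearly~\cite{gilpin,applegate,fercoq}, but their rate depends on a condition number that can be arbitrarily bad. The closest earlier work is that of Anagnostides and Sandholm~\cite{anagnostides}, who applied smoothed analysis~\cite{spielman} to this number. For matrix games with independent Gaussian noise of size $\sigma$ in every entry, they proved that $\poly(n,1/\sigma)\ln(1/\e)$ iterations suffice with high probability. Such a bound gives up the weak dependence on $n$ that makes first-order methods attractive for large games.

Our goal is to obtain both properties together. We add a random bonus of scale $\sigma$ to each sequence and solve the perturbed game. For a matrix game this is one random number per row and per column, so the model differs from that of~\cite{anagnostides}. For a Bayesian game it is one number per type and action. For a sequential game it perturbs the linear terms of the sequence form, and it need not be a perturbation of the leaf payoffs.

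The bounds depend on three parameters $L$, $M$ and $h$, defined in Section~\ref{sec-efg} from arbitrary weights on the information sets. The noise is scaled by the same weights. With unit weights, $L$ is $\norm A$, and $M$ and $h$ are $O(M_Q)$. Suppose instead that private hands are dealt at the start, from a prior that is at most a constant times the product of its marginals. Taking their probabilities as weights then makes all three parameters independent of the number of hands. Put $\rho=\max\{1,LM/\sigma\}$. We make three contributions.

First, the equilibrium is nearly pure. In expectation, it uses only $O(h^4\rho^2)$ actions beyond one per reached information set (Theorem~\ref{thm-pure}), a bound in which $n$ does not appear. The statement resembles Harsanyi's purification theorem~\cite{harsanyi}. There the shocks are private and create a continuum of types, whereas here they are drawn once and the game stays finite. The sparse strategies of~\cite{althofer,lipton} are only approximately optimal, whereas ours are exactly optimal for the perturbed game.

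Second, with probability $1-\delta$, a condition number measured from the $L_\infty$-norm to the $L_1$-norm is polynomial in $h,\rho,1/\delta$ and $\ln n$ (Theorem~\ref{thm-kappa}). We design a centered prox-function for this pair of norms. EGT then gains one bit of accuracy every
\[
O(h^{15}\rho^6\delta^{-2}\ln^4n)
\]
iterations, and for bounded depth each iteration takes nearly linear time (Theorem~\ref{thm-main}). For fixed $\sigma$ and $\delta$, perturbed Bayesian games with a prior as above and inverse-polynomial type probabilities are solved exactly in nearly linear time. Perturbed matrix games are solved exactly in time $n\poly(\ln n)$ (Corollary~\ref{cor-exact}).

Third, with unit weights, repeating the centering trick of~\cite{habara} with its own prox-function takes $\poly(M_Q,\rho,1/\delta,\ln n)$ iterations per bit (Theorem~\ref{thm-original}). Without centering, the same iteration does not converge linearly once some sequence is unused in equilibrium (Appendix~\ref{app-limits}).

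Several tools come from elsewhere. Log-Lipschitz noise and perturbed linear terms are used for the simplex method in~\cite{dadush} and~\cite{bach}, respectively. Our change of variables is related to the analysis of objective perturbation in differential privacy~\cite{chaudhuri}. Restarts with a translated prox-function appear in~\cite{juditsky}, and our prox-function is a piecewise quadratic relative of the hyperbolic entropy~\cite{ghai}.

Sections~\ref{sec-pre} to~\ref{sec-efg} describe the notation, the smoothing method and the perturbed games. Section~\ref{sec-pure} studies the equilibrium, and Section~\ref{sec-kappa} bounds the condition number. Section~\ref{sec-centering} analyzes the centering trick, and Section~\ref{sec-conclusions} concludes.

\section{Preliminaries}
\label{sec-pre}

We write $e_j$ for the $j$th unit vector and $\ri F$ for the relative interior of $F$. The \textit{direction space} of $F$ is the linear span of $F-F$. For matrices, $\norm\cdot_2$ is the spectral norm, $\norm\cdot_{\mathrm F}$ is the Frobenius norm, and $\nnz$ counts non-zero entries. For a strictly convex continuous function $d$ on a polytope $U$, the point $\nabla d^*(\xi)$ is the maximizer of $\xi^\T v-d(v)$ over $U$. Running times count exact arithmetic operations and comparisons. Throughout, $n\ge2$ and $0<\delta<1$.

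\section{Smoothing methods}
\label{sec-smoothing}

\subsection{Bilinear saddle-point problems}

Consider $\min_{u_1}\max_{u_2}\{u_1^\T\bar Au_2-q_1^\T u_1+q_2^\T u_2\}$ over two polytopes with product $U\subset\R^n$. Put $u=(u_1,u_2)$, $q=(q_1,q_2)$ and
\[
B=\begin{pmatrix}0&\bar A\\-\bar A^\T&0\end{pmatrix},\qquad
g(u)=q-Bu,\qquad G(u,v)=g(u)^\T(v-u).
\]
Thus $G(u,v)$ is the total gain of the two players from switching unilaterally from $u$ to $v$. The \textit{error} of $u$ is $\e(u)=\max_{v\in U}G(u,v)$. We call $u$ a \textit{solution for $q$} if $\e(u)=0$, that is, if $u$ maximizes $g(u)^\T v$ over $v\in U$.

Let $L\ge\max_{i,j}|B_{ij}|$ and $M=\max_{u\in U}\norm u_1$. Since $B$ is skew-symmetric, $G$ is affine in each argument, and
\[
G(u,v)=-G(v,u),\qquad \norm{g(u)-g(v)}_\infty\le L\norm{u-v}_1.
\]
If $u$ and $u'$ are solutions for $q$ and $q'$, adding their optimality conditions gives
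\begin{equation}
(q-q')^\T(u-u')\ge0.\label{eq-mono}
\end{equation}
If $u^*$ is a solution for $q$, then $G(u,v)\le G(u,v)-G(u^*,v)=g(v)^\T(u^*-u)$, so
\begin{equation}
\e(u)\le(\norm q_\infty+LM)\norm{u-u^*}_1.\label{eq-error}
\end{equation}

\begin{definition}
Suppose that the solution $u^*$ for $q$ is unique. The condition number is at most $\kappa$ if, for every $\Delta\in\R^n$, every solution $v$ for $q+\Delta$ satisfies $\norm{v-u^*}_1\le\kappa\norm\Delta_\infty$.
\end{definition}

\begin{lemma}
\label{lem-test}
Let the condition number be at most $\kappa$. For $u\in U$ and $b>0$, there are $\Delta$ with $\norm\Delta_\infty\le b$ and a solution $v$ for $q+\Delta$ such that
\[
\norm{v-u^*}_1\le\kappa b,\qquad G(u,v)\ge b\,(\norm{u-u^*}_1-\kappa b).
\]
In particular, $\norm{u-u^*}_1^2\le4\kappa\,\e(u)$.
\end{lemma}
\begin{proof}
Take $\Delta=b\operatorname{sign}(u-u^*)$. Since $(g(v)+\Delta)^\T(u-v)\le0$, we have
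\[
G(u,v)=-G(v,u)\ge\Delta^\T(u-u^*)-\Delta^\T(v-u^*)\ge b\norm{u-u^*}_1-\kappa b^2.
\]
For the last claim, take $b=\norm{u-u^*}_1/(2\kappa)$.
\end{proof}

\subsection{Excessive gap technique}
\label{sec-egt}

Let $d(u)=d_1(u_1)+d_2(u_2)$ be a sum of prox-functions with minimum zero. With equal smoothing parameters $\mu_1=\mu_2=\mu$, the \textit{excessive gap condition} for $u$ reads
\begin{equation}
G(u,v)\le\mu\,d(v)\qquad\forall v\in U.\label{eq-egc}
\end{equation}
Suppose that both $d_i$ are $\nu$-strongly convex in the $L_1$-norm. We recall two facts from~\cite{nesterov05}; see also~\cite[Algorithms 1 and 2]{habara}. The initialization of EGT achieves the condition with $\mu_1=\mu_2=L/\nu$. A shrinking step preserves the condition and multiplies one $\mu_i$ by $1-\tau$, provided that $\tau^2/(1-\tau)\le\nu^2\mu_1\mu_2/L^2$. The linear terms $q$ do not enter these requirements.

Shrinking both parameters in turn with $\tau=1/(k+1)$ takes $\mu$ from $L/(\nu k)$ to $L/(\nu(k+1))$. Hence EGT achieves~\eqref{eq-egc} in $O(1+L/(\nu\mu))$ iterations.

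\section{Extensive-form games}
\label{sec-efg}

\subsection{Strategy sets and weights}

Let $\Sigma$ be the set of sequences $(I,a)$ of both players, where $I$ is an information set and $a\in\A(I)$ is an action. Put $n=|\Sigma|$. Let $p(I)$ be the last sequence of the same player before $I$, or $\emp$ if there is none. Let $H$ be the largest number of decisions of one player on a path. With the convention $z_\emp=1$, the pairs of strategies $z=(x,y)$ form the polytope
\[
Q=\Big\{z\in\R^\Sigma_{\ge0}\ \Big|\ \sum_{a\in\A(I)}z_{I,a}=z_{p(I)}\ \ \forall I\Big\}.
\]
Its vertices are the pairs of pure strategies, and their entries lie in $\{0,1\}$. Player~1 pays $x^\T Ay$ to player~2. The row and the column of $A$ indexed by $\emp$ are the linear terms.

Fix any weights $\lambda_I>0$, and write $\lambda_j=\lambda_I$ for $j=(I,a)$. Define
\[
w_I=\lambda_I+\max_{a\in\A(I)}\sum_{p(I')=(I,a)}w_{I'},\qquad h=\max_I\frac{w_I}{\lambda_I}.
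\]
For unit weights, these are the numbers $w_I$ of~\cite{farina,habara}. We use the variables $u_j=\lambda_jz_j$, and $U$ is the image of $Q$. The symbols $z,z^*,\dots$ always denote the unscaled versions of $u,u^*,\dots$. The game takes the form of Section~\ref{sec-smoothing} with
\[
\bar A_{ij}=\frac{A_{ij}}{\lambda_i\lambda_j},\qquad
q_i=-\frac{A_{i\emp}}{\lambda_i},\qquad
q_j=\frac{A_{\emp j}}{\lambda_j},\qquad
M=\sum_{p(I)=\emp}w_I,
\]
where $i$ and $j$ are sequences of players 1 and 2.

\begin{lemma}
\label{lem-flow}
Let $\zeta\in\R^\Sigma_{\ge0}$, $\zeta_\emp=0$ and $c_I\ge0$. If $\sum_a\zeta_{I,a}\le\zeta_{p(I)}+c_I$ for all $I$, then $\sum_j\lambda_j\zeta_j\le h\sum_I\lambda_Ic_I$.
\end{lemma}
\begin{proof}
We have $\lambda_I\le w_I-\sum_{p(I')=(I,a)}w_{I'}$ for every $a$. Therefore
\[
\sum_j\lambda_j\zeta_j\le\sum_Iw_I\Big(\sum_a\zeta_{I,a}-\zeta_{p(I)}\Big)\le\sum_Iw_Ic_I\le h\sum_I\lambda_Ic_I.\qedhere
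\]
\end{proof}

We apply the lemma to $\zeta_j=|z_j-z'_j|$ with $z,z'\in Q$. For any chosen action $a_I\in\A(I)$, the constraint at $I$ and the triangle inequality give
\begin{equation}
\sum_a\zeta_{I,a}\le\zeta_{p(I)}+2\sum_{a\ne a_I}\zeta_{I,a}.\label{eq-flow}
\end{equation}

\subsection{Random perturbation}

\begin{definition}
A game is $\sigma$-perturbed if its tree, its weights and $\bar A$ are fixed, and $q$ is random with a positive density $f$ such that
\[
|\ln f(q)-\ln f(q')|\le\norm{q-q'}_1/\sigma\qquad\forall q,q'\in\R^n.
\]
\end{definition}

The main example is an arbitrary vector plus independent Laplace variables of scale $\sigma$. From now on the game is $\sigma$-perturbed. We increase $L$ if necessary so that
\[
\rho:=LM/\sigma\ge1.
\]
Apart from this adjustment, the parameters are as follows when the unperturbed leaf payoffs lie in $[-1,1]$.
\begin{itemize}
\item \textit{Any game, with unit weights.} Then $L=\norm A$ and $h\le M=M_{Q_1}+M_{Q_2}-2$, in the notation of~\cite{habara}. For a matrix game, $L=h=1$ and $M=2$.
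\item \textit{Bayesian games.} Types are drawn from a prior with $\pi(t_1,t_2)\le C\pi_1(t_1)\pi_2(t_2)$, where $\pi_1,\pi_2$ are the marginals. The players see their own types and move simultaneously. Take the probability of a type as its weight. Then $L=C$, $M=2$ and $h=1$. The noise adds one term $q_{t_1,a_1}$ or $q_{t_2,a_2}$ per player, with the appropriate sign, to the payoff of the leaf $(t_1,t_2,a_1,a_2)$.
\item \textit{Sequential games with private hands.} Types are drawn as above. The players then play on a fixed tree with $N_0$ information sets, such as a betting tree, with payoffs that depend arbitrarily on the types. The same weights give $L=C$ and $h,M\le N_0$.
\end{itemize}
In a sequential game, the bonus of sequence $j$ is $q_j\lambda_jz_j$. It is received whether or not the opponent lets play reach $j$.

\section{Equilibria of the perturbed game}
\label{sec-pure}

The idea of this section is that the map $q\mapsto q+su^*(q)$ is injective and moves points by at most $sM$ in the $L_1$-norm. It therefore cannot expand volume much on average. However, it expands volume greatly wherever the equilibrium mixes many actions.

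For $\eta\ge0$, consider the points $u\in U$ with
\begin{equation}
(q-Bu-\eta u)^\T(v-u)\le0\qquad\forall v\in U.\label{eq-vi}
\end{equation}
The case $\eta=0$ is the game. These points form a non-empty convex set and satisfy~\eqref{eq-mono}. For $\eta>0$ the point is unique and is a Lipschitz function of $q$.

For a face $F$ of $U$, let the columns of $E$ be an orthonormal basis of its direction space, and put $B_F=E^\T BE$. The vectors $q$ for which~\eqref{eq-vi} has a solution in $\ri F$ form the convex set $C_F=(B+\eta\mathrm I)\ri F+N_F$, where $N_F$ is the normal cone along $\ri F$. Such a solution satisfies
\begin{equation}
E^\T(B+\eta\mathrm I)u=E^\T q.\label{eq-face}
\end{equation}
If $B_F+\eta\mathrm I$ is singular, then $C_F$ lies in a hyperplane. Otherwise~\eqref{eq-face} determines $u\in F$ as an affine function of $q$.

Remove the boundaries of the finitely many sets $C_F$. What remains is an open set $\Omega_\eta$ of full measure. For $q\in\Omega_\eta$ the solution is unique, because the open segment between two solutions would lie in the relative interior of one face. We denote it by $T_\eta(q)$. Let $F$ be the face with $T_\eta(q)\in\ri F$, and let $m=\dim F$. Near $q$, the map $T_\eta$ is affine with Jacobian
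\[
J=EXE^\T,\qquad X=(B_F+\eta\mathrm I)^{-1}.
\]
We write $u^*=T_0(q)$ for the almost surely unique equilibrium and $S$ for its support.

\begin{lemma}
\label{lem-face}
Let $u\in\ri F$ and $m=\dim F$. Then
\begin{equation}
m=\sum_{I:\,z_{p(I)}>0}\big(|\{a: z_{I,a}>0\}|-1\big).\label{eq-m}
\end{equation}
Moreover, $\norm{B_F}_{\mathrm F}\le4h^2Lm$, and $\sum_{i,j}|(EXE^\T)_{ij}|\le4h^2m\norm X_{\mathrm F}$ for every $m\times m$ matrix $X$.
\end{lemma}
\begin{proof}
At each $I$ with $z_{p(I)}>0$, choose a played action $a_I$. Let $N$ be the set of the other played sequences, so that $|N|$ is the right side of~\eqref{eq-m}. The direction space consists of the vectors supported on the played sequences that satisfy one homogeneous equation for each such $I$. Hence $m\ge|N|$. By~\eqref{eq-flow} and Lemma~\ref{lem-flow}, every direction $v$ satisfies $\norm v_1\le2h\sum_{j\in N}|v_j|$. Thus $v\mapsto v_N$ is a bijection onto $\R^N$, and $m=|N|$.

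The inverse of this bijection is a matrix $W$ whose columns have $L_1$-norm at most $2h$. We have $E=WE_N$, where $E_N$ consists of the rows of $E$ in $N$, and $\norm{E_N}_2\le1$. Every entry of $W^\T BW$ is at most $4h^2L$ in absolute value, which gives the bound on $B_F=E_N^\T W^\T BWE_N$. Finally,
\[
\sum_{i,j}|(EXE^\T)_{ij}|\le4h^2\sum_{i,j\in N}|(E_NXE_N^\T)_{ij}|\le4h^2m\norm X_{\mathrm F}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem-volume}
Let $\varphi(u)=(\varphi_j(u_j))_{j}$, where each $\varphi_j$ is continuous, strictly increasing and piecewise linear with finitely many pieces. Put $u=T_\eta(q)$, and let $\Theta$ be the diagonal matrix of the right derivatives $\varphi'_j(u_j)$. Then
\[
\E\Big[e^{-\norm{\varphi(u)}_1/\sigma}\,|\det(\mathrm I+\Theta J)|\Big]\le1.
\]
\end{lemma}
\begin{proof}
Let $\Psi(q)=q+\varphi(T_\eta(q))$ on $\Omega_\eta$. If $\Psi(q)=\Psi(q')$, then~\eqref{eq-mono} gives $(\varphi(u)-\varphi(u'))^\T(u-u')\le0$. This forces $u=u'$ and then $q=q'$, so $\Psi$ is injective. Outside a null set, $\Psi$ is locally affine with Jacobian $\mathrm I+\Theta J$. By a change of variables,
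\[
\int f(\Psi(q))\,|\det(\mathrm I+\Theta J)|\,dq\le1.
\]
Now use $f(\Psi(q))\ge f(q)e^{-\norm{\varphi(u)}_1/\sigma}$.
\end{proof}

By~\eqref{eq-m}, the number $m$ counts the actions played in excess of one per reached information set. Put
\[
m_0=(100h^2\rho)^2,\qquad \Gamma=12h^2m_0M/\sigma.
\]

\begin{theorem}
\label{thm-pure}
In a $\sigma$-perturbed game, for every $\eta\in[0,L]$ and in particular for the equilibrium,
\[
\Pr[m\ge k]\le e^{-k/10}\quad\text{for all integers }k\ge m_0,\qquad \E m\le m_0+1.
\]
Moreover, $\E\sum_{i,j}|J_{ij}|\le\Gamma$.
\end{theorem}
\begin{proof}
Let $\mathrm i\omega_1,\dots,\mathrm i\omega_m$ be the eigenvalues of the skew-symmetric matrix $B_F$. The singular values of $X$ are $a_i=(\eta^2+\omega_i^2)^{-1/2}$. For $s>0$,
\[
|\det(\mathrm I+sJ)|^2=|\det(\mathrm I+sX)|^2=\prod_i\frac{(\eta+s)^2+\omega_i^2}{\eta^2+\omega_i^2}\ge\prod_i(1+s^2a_i^2).
\]
Lemma~\ref{lem-volume} with $\varphi(u)=su$ gives
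\begin{equation}
\E\prod_{i=1}^m(1+s^2a_i^2)^{1/2}\le e^{sM/\sigma}.\label{eq-det}
\end{equation}
The product is at least $s\norm X_{\mathrm F}$. Taking $s=\sigma/M$, we obtain $\E\norm X_{\mathrm F}\le eM/\sigma$.

Next fix an integer $k\ge m_0$ and take $s=6h^2L\sqrt k$, so that $sM/\sigma\le0.06k$. Suppose that $m=k$. Lemma~\ref{lem-face} gives $\sum_i\omega_i^2\le16h^4L^2k^2$. Hence at least $k/2$ indices satisfy $\omega_i^2\le32h^4L^2k$, and for them $sa_i\ge1$. The product in~\eqref{eq-det} is then at least $2^{k/4}$. It is also at least
\[
2^{k/4-1/2}\,s\max_ia_i\ge2^{k/4}L\norm X_{\mathrm F}.
\]
Since $2^{-k/4}e^{0.06k}\le e^{-k/9}$ and $1/L\le M/\sigma$, we get
\[
\Pr[m=k]\le e^{-k/9},\qquad \E\big[\norm X_{\mathrm F}\mathbf 1_{m=k}\big]\le e^{-k/9}M/\sigma.
\]
Summing the first bound and using $m_0\ge10^4$ proves the claims on $m$. The second bound gives
\[
\E[m\norm X_{\mathrm F}]\le\Big(em_0+\sum_{k\ge m_0}ke^{-k/9}\Big)\frac M\sigma\le\frac{3m_0M}\sigma,
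\]
and Lemma~\ref{lem-face} completes the proof.
\end{proof}

The next lemma is needed only for exact solutions and for the entropic prox-function. Its second part is a winner-gap argument in the style of~\cite{beier}.

\begin{lemma}
\label{lem-margin}
Let $\lambda_{\min}=\min_I\lambda_I$.
\begin{enumerate}
\item[(a)] For $m_1,k\ge1$ and $0<t\le1$, the probability that $m\le m_1$, $|S|\le k$ and $\min_{j\in S}z_j^*<t$ all hold is at most $510\,tkh^4\rho^2m_1^2M/\lambda_{\min}$.
\item[(b)] Let the weights be one and $0<t\le\sigma$. The probability that some vertex $v$ of $U$ not supported in $S$ has $G(v,u^*)<t$ is at most $eM(m_0+2)/\lfloor\sigma/t\rfloor$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply Lemma~\ref{lem-volume} with $\eta=0$, $s=\sigma/M$ and
\[
\varphi_j(u_j)=su_j+\frac\sigma k\min\Big\{\frac{u_j}{\lambda_jt},1\Big\}.
\]
On the event in question, $\norm{\varphi(u^*)}_1\le2\sigma$. Choose $j$ with $0<z_j^*<t$ and put $b=E^\T e_j$. Two vertices of $F$ differ by $\lambda_j$ in coordinate $j$, so $\norm b_2\ge\lambda_j/(2M)$.

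If a matrix $Y$ has a positive definite symmetric part, then for any vector $v$ we have $\det(Y+vv^\T)=(1+v^\T Y^{-1}v)\det Y\ge\det Y>0$. Start from $Y=B_F+s\mathrm I$, whose determinant is at least $\det B_F>0$. Add the remaining rank-one terms of $E^\T\Theta E$, beginning with the term of $j$. This gives
\begin{align*}
\det(\mathrm I+\Theta J)=\frac{\det(B_F+E^\T\Theta E)}{\det B_F}
&\ge\frac{\sigma}{k\lambda_jt}\,b^\T(B_F+s\mathrm I)^{-1}b\\
&\ge\frac{\sigma}{k\lambda_jt}\cdot\frac{s\norm b_2^2}{s^2+\norm{B_F}_2^2}
\ge\frac{\lambda_{\min}}{68\,tkh^4\rho^2m_1^2M},
\end{align*}
where the last step uses Lemma~\ref{lem-face}. The claim follows since $68e^2\le510$.

(b) Let $\mathcal E_j$ be the set of $q\in\Omega_0$ such that $u_j^*=0$ and $G(v,u^*)<t$ for some vertex $v$ with $v_j=1$. Take $q\in\mathcal E_j$ and $\tau\ge t$. A solution for $q+\tau e_j$ that does not use $j$ would also be a solution for $q$, so it would equal $u^*$. But $u^*$ is not a solution for $q+\tau e_j$, since switching to $v$ gains $\tau-G(v,u^*)>0$. Thus every solution for $q+\tau e_j$ uses $j$.

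It follows that the sets $\mathcal E_j+ite_j$ with $1\le i\le\lfloor\sigma/t\rfloor$ are disjoint and lie in the event $j\in S$, up to a null set. Each has probability at least $\Pr[\mathcal E_j]/e$. Hence $\lfloor\sigma/t\rfloor\sum_j\Pr[\mathcal E_j]\le e\,\E|S|$. By Carath\'eodory's theorem, with unit weights,
\begin{equation}
|S|\le(m+1)M,\label{eq-support}
\end{equation}
and Theorem~\ref{thm-pure} applies.
\end{proof}

\section{Condition number of the perturbed game}
\label{sec-kappa}

Theorem~\ref{thm-pure} bounds an average derivative. The condition number concerns all directions and all scales at one point. We pass from the first to the second in two steps, beginning with changes of a single coordinate.

Let $\mathcal T=\{\sigma,\sigma/2,\sigma/4,\dots\}$. Almost surely, $q$ and all the points $q\pm te_j$ with $t\in\mathcal T$ lie in $\Omega_0$. Define
\[
r_j(t)=\norm{T_0(q+te_j)-u^*}_1+\norm{T_0(q-te_j)-u^*}_1,\qquad \Lambda=\frac{60\,\Gamma\ln(2n)}\delta.
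\]

\begin{lemma}
\label{lem-maximal}
With probability at least $1-\delta$, we have $\sum_jr_j(t)\le\Lambda t$ for all $t\in\mathcal T$.
\end{lemma}
\begin{proof}
By compactness and uniqueness, $T_\eta\to T_0$ on $\Omega_0$ as $\eta\downarrow0$. By Fatou's lemma, it suffices to prove the claim with $T_\eta$ in place of $T_0$, for each $0<\eta\le L$. Let $\chi_j(q)=\norm{J(q)e_j}_1$ and
\[
Y_j(q)=\sup_{0<t\le\sigma}\frac1t\int_{-t}^t\chi_j(q+\tau e_j)\,d\tau.
\]
Since $T_\eta$ is Lipschitz, almost surely $r_j(t)\le tY_j$ for all $j$ and $t$.

We use the argument of the Hardy--Littlewood maximal inequality. Fix $a>0$ and a line parallel to $e_j$. Each point of the line with $Y_j>a$ is the midpoint of an open interval $O$ of length $2t\le2\sigma$ with $\int_O\chi_j>at$. The density varies by a factor of at most $e^2$ on $O$, so $\int_Of\le(2e^2/a)\int_O\chi_jf$. Any compact set of such points is covered by finitely many of these intervals, with no point covered more than twice. Integrating over the lines gives
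\[
\Pr[Y_j>a]\le30\,\E\chi_j/a.
\]

We sum these bounds by the truncation of Stein and Weiss~\cite{stein}. Let $Z_j=(\min\{Y_j,\Lambda\}-\Lambda/(2n))_+$. Then
\[
\E Z_j=\int_{\Lambda/(2n)}^\Lambda\Pr[Y_j>a]\,da\le30\ln(2n)\,\E\chi_j.
\]
If $\sum_jY_j>\Lambda$, then $\sum_jZ_j\ge\Lambda/2$. Theorem~\ref{thm-pure} gives $\sum_j\E\chi_j\le\Gamma$, so Markov's inequality bounds the probability of this event by $\delta$.
\end{proof}

The second step is deterministic and uses the tree. It shows that the responses to single coordinates control the response to a change of all coordinates. Note that $L\Lambda\ge1$.

\begin{lemma}
\label{lem-tree}
Suppose that $\sum_jr_j(t)\le\Lambda t$ and $\norm\Delta_\infty\le t/(24h^2L\Lambda)$. Then every solution $u$ for $q+\Delta$ satisfies $\norm{u-u^*}_1\le16h\Lambda t$.
\end{lemma}
\begin{proof}
Write $r_j=r_j(t)$, $R=\norm{u-u^*}_1$, $\beta=\norm\Delta_\infty/t\le1$ and $g^*=g(u^*)$. For $g\in\R^n$, define the best-response values
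\[
V_{I,a}(g)=\lambda_Ig_{I,a}+\sum_{p(I')=(I,a)}V_{I'}(g),\qquad V_I(g)=\max_aV_{I,a}(g).
\]
By induction, $|V_{I,a}(g)-V_{I,a}(g')|\le w_I\norm{g-g'}_\infty$. By telescoping, every $u'\in U$ satisfies
\begin{equation}
g^\T u'=\sum_{p(I)=\emp}V_I(g)-\sum_{I,a}\big(V_I(g)-V_{I,a}(g)\big)z'_{I,a}.\label{eq-adv}
\end{equation}
Hence a maximizer of $g^\T u'$ does not use $(I,a)$ if $V_{I,a}(g)<V_I(g)$.

Call $j=(I,a)$ \textit{costly} if $V_I(g^*)-V_{I,a}(g^*)\ge\lambda_It/2$. Call it \textit{sensitive} if $r_j\ge t/(4hL)$.

A costly sequence has $u_j^*=0$. By~\eqref{eq-adv} and the optimality of $u$ for $q+\Delta$,
\begin{equation}
\sum_{j\text{ costly}}|u_j-u_j^*|\le\frac2t\,(g^*)^\T(u^*-u)=\frac2t\,G(u,u^*)\le\frac2t\,\Delta^\T(u-u^*)\le2\beta R.\label{eq-costly}
\end{equation}

For any $j$, let $u^j=T_0(q+te_j)$. By~\eqref{eq-mono}, $t(u_j-u^j_j)\le\Delta^\T(u-u^j)$. Therefore $u_j-u_j^*\le r_j+\beta(R+r_j)$. Using $q-te_j$ gives the same bound for $u_j^*-u_j$. At most $4hL\Lambda$ sequences are sensitive, so
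\begin{equation}
\sum_{j\text{ sensitive}}|u_j-u_j^*|\le2\Lambda t+4hL\Lambda\beta R.\label{eq-sensitive}
\end{equation}

At every $I$, choose $a_I$ maximizing $z^*_{I,a}$, and put $\zeta_j=|z_j-z_j^*|$. Suppose that some $j=(I,a)$ with $a\ne a_I$ is neither costly nor sensitive. The point $u^j$ maximizes the linear function with coefficients
\[
g=g^*+te_j-B(u^j-u^*).
\]
The term $te_j$ raises $V_{I,a}$ by $\lambda_It$ and leaves $V_{I,a'}$ unchanged for $a'\ne a$. The last term changes each of these values by at most $w_ILr_j<\lambda_It/4$. Since $j$ is not costly, $a$ is the only best action at $I$ for $g$. Thus $u^j$ uses no other action at $I$. As $a\ne a_I$, we have $z^*_{I,a}\le z^*_{p(I)}/2$, and so
\[
r_j\ge\lambda_I\sum_{a'\ne a}z^*_{I,a'}\ge\lambda_Iz^*_{p(I)}/2.
\]
At such an information set, therefore,
\[
\sum_{a'}\zeta_{I,a'}\le z_{p(I)}+z^*_{p(I)}\le\zeta_{p(I)}+2z^*_{p(I)}\le\zeta_{p(I)}+4r_j/\lambda_I.
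\]

At every other information set we use~\eqref{eq-flow}, where each sequence in the last sum is costly or sensitive. Lemma~\ref{lem-flow}, \eqref{eq-costly} and~\eqref{eq-sensitive} now give
\[
R\le h\big(4\Lambda t+4\beta R+4\Lambda t+8hL\Lambda\beta R\big)\le8h\Lambda t+12h^2L\Lambda\beta R\le8h\Lambda t+\frac R2.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm-kappa}
With probability at least $1-\delta$, the condition number of a $\sigma$-perturbed game is at most $\kappa:=768h^3L\Lambda^2$, where
\[
1\le L\kappa=O(h^{15}\rho^6\delta^{-2}\ln^2n).
\]
\end{theorem}
\begin{proof}
Assume the event of Lemma~\ref{lem-maximal}. Let $\Delta\ne0$, and put $t_0=24h^2L\Lambda\norm\Delta_\infty$. If $t_0\le\sigma$, choose $t\in\mathcal T$ with $t_0\le t\le2t_0$ and apply Lemma~\ref{lem-tree}. If $t_0>\sigma$, then any two points of $U$ are at distance at most $2M\le2\Lambda\sigma\le2\Lambda t_0\le\kappa\norm\Delta_\infty$.
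\end{proof}

\section{Convergence of the centering trick}
\label{sec-centering}

In this section, $\kappa$ is the number in Theorem~\ref{thm-kappa}.

\subsection{A centered prox-function for arbitrary weights}

Let $c\in U$ be a center, and let $r\ge\norm{c-u^*}_1$ be positive. Put $\ell=2+\ln n$ and $i_0=\lceil\log_2(31\ell n)\rceil$. For $a\in\R$, let $i(a)$ be the least integer $i\ge0$ with $|a|\le2^ir/n$. Let $\psi$ be the even, continuously differentiable function with
\[
\psi(0)=\psi'(0)=0,\qquad\psi''(a)=n\,2^{-\min\{i(a),\,i_0\}}.
\]
It consists of $O(\ln n)$ quadratic pieces. Our prox-function is
\begin{equation}
d(v)=\sum_{j\in\Sigma}\psi(v_j-c_j).\label{eq-prox}
\end{equation}
The point $\nabla d^*(\xi)$ can be computed exactly in $O(Hn\ln^2n)$ operations (Appendix~\ref{app-prox}).

\begin{lemma}
\label{lem-prox}
If $\norm{v-c}_1\le2r$, then $d(v)\le\ell r\norm{v-c}_1$. On $U'=\{v\in U:\norm{v-c}_1\le31\ell r\}$, the function $d$ is $\nu$-strongly convex in the $L_1$-norm, with $\nu=1/(64\ell)$.
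\end{lemma}
\begin{proof}
For $|a|\le2r$ we have $\psi''(a)\le\min\{n,r/|a|\}$, so $|\psi'(a)|\le r(1+\ln(2n))\le\ell r$. This proves the first claim. For the second, $1/\psi''(a)\le1/n+2|a|/r$. For $v\in U'$, the Cauchy--Schwarz inequality gives
\[
\sum_j\psi''(v_j-c_j)\xi_j^2\ge\frac{\norm\xi_1^2}{\sum_j1/\psi''(v_j-c_j)}\ge\frac{\norm\xi_1^2}{1+62\ell}.\qedhere
\]
\end{proof}

Algorithm~\ref{alg-main} uses this function. Its inner loop maintains the excessive gap condition while shrinking both smoothing parameters together. In this form the loop is a version of dual extrapolation~\cite{nesterov07}. We give its analysis in full, because the strong convexity bound holds only near $c$.

\begin{algorithm}[ht]
\caption{EGT with repeated centering}
\label{alg-main}
\begin{algorithmic}[1]
\Require $c\in U$ and $r>0$ with $r\ge\norm{c-u^*}_1$, for example $r=2M$
\State $\theta\gets1/(64\ell L)$, \quad $K\gets\lceil2048\,\ell^2L\kappa\rceil$
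\For{stage $=1,2,\dots$}
\State Define $d$ from $c$ and $r$ by~\eqref{eq-prox}, and set $\xi\gets0$
\For{$k=0,\dots,K-1$}
\State $\hat u^k\gets\nabla d^*(\xi)$
\State $v^{k+1}\gets\nabla d^*(\xi+\theta g(\hat u^k))$
\State $\xi\gets\xi+\theta g(v^{k+1})$
\EndFor
\State $c\gets\frac1K\sum_{k=1}^Kv^k$, \quad $r\gets r/2$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem-stage}
If $\norm{c-u^*}_1\le r$, then $\bar u=\frac1K\sum_{k=1}^Kv^k$ satisfies~\eqref{eq-egc} with $\mu=64\ell L/K$.
\end{lemma}
\begin{proof}
Let $\Phi_k(v)=\theta\sum_{i\le k}G(v^i,v)-d(v)$. The point $\hat u=\hat u^k$ maximizes $\Phi_k$, and $v^+=v^{k+1}$ maximizes $\Phi_k(v)+\theta g(\hat u)^\T v$. We first analyze the run in which both maximizations are restricted to $U'$. Note that $\theta L=\nu$.

We have $\Phi_0\le0$. Suppose that $\Phi_k\le0$ on $U'$. For $v\in U'$, strong concavity gives
\begin{align*}
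\Phi_{k+1}(v)&=\Phi_k(v)+\theta g(\hat u)^\T(v-v^+)+\theta\big(g(v^+)-g(\hat u)\big)^\T(v-v^+)\\
&\le\Phi_k(v^+)-\frac\nu2\norm{v-v^+}_1^2+\nu\norm{v^+-\hat u}_1\norm{v-v^+}_1\\
&\le\Phi_k(\hat u)-\frac\nu2\big(\norm{v^+-\hat u}_1-\norm{v-v^+}_1\big)^2\le0.
\end{align*}
Hence $\Phi_k\le0$ on $U'$ for all $k$.

Next we show that the restriction is never active. Since $G(v^i,u^*)\ge0$, we have $\Phi_k(u^*)\ge-d(u^*)\ge-\ell r^2$. Thus $\frac\nu2\norm{\hat u-u^*}_1^2\le\ell r^2$, which means that $\norm{\hat u-u^*}_1\le R_0:=\sqrt{128}\,\ell r$. Let $R=\norm{v^+-u^*}_1$. Using $g(u^*)^\T(v^+-u^*)\le0$, we get
\[
\frac\nu2R^2\le\Phi_k(v^+)-\Phi_k(u^*)+\theta g(\hat u)^\T(v^+-u^*)\le\frac\nu2R_0^2+\nu R_0R.
\]
So $R\le(1+\sqrt2)R_0\le28\ell r$. Both maximizers are therefore at distance less than $31\ell r$ from $c$. By concavity they are the maximizers over $U$, and the restricted run coincides with the algorithm. The same argument applies to the maximizer of $\Phi_K$, so $\Phi_K\le0$ on $U$. Dividing by $K\theta$ gives~\eqref{eq-egc}.
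\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{thm-main}
Consider a $\sigma$-perturbed game with any weights. With probability at least $1-\delta$, the following holds for every admissible input $(c,r)$ of Algorithm~\ref{alg-main} and every $i\ge0$. The center $c^i$ after $i$ stages satisfies
\[
\norm{c^i-u^*}_1\le2^{-i}r,\qquad\e(c^i)\le2^{-i}r\,(\norm q_\infty+LM).
\]
A stage has $O(h^{15}\rho^6\delta^{-2}\ln^4n)$ iterations, and an iteration takes $O(\nnz(A)+Hn\ln^2n)$ operations.
\end{theorem}
\begin{proof}
Assume the event of Theorem~\ref{thm-kappa}, and consider a stage with center $c$ and radius $r\ge\norm{c-u^*}_1$. By Lemma~\ref{lem-stage}, its output $\bar u$ satisfies~\eqref{eq-egc} with $\mu\le1/(32\ell\kappa)$. Apply Lemma~\ref{lem-test} to $\bar u$ with $b=r/(4\kappa)$. The resulting point $v$ has $\norm{v-c}_1\le2r$, so $d(v)\le2\ell r^2$ by Lemma~\ref{lem-prox}. Therefore
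\[
\frac r{4\kappa}\Big(\norm{\bar u-u^*}_1-\frac r4\Big)\le G(\bar u,v)\le\mu\,d(v)\le\frac{r^2}{16\kappa}.
\]
This gives $\norm{\bar u-u^*}_1\le r/2$. The theorem follows by induction and~\eqref{eq-error}.
\end{proof}

The first center may come from another method, such as CFR+~\cite{tammelin}. If it has error $\e_0$, then $r=2\sqrt{\kappa\e_0}$ is admissible by Lemma~\ref{lem-test}.

\begin{corollary}
\label{cor-exact}
With probability at least $1-\delta$, the exact equilibrium of a $\sigma$-perturbed game can be computed in
\[
(\nnz(A)+Hn)\,\poly(h,\rho,1/\delta,\ln n)\,\ln(2M/\lambda_{\min})
\]
operations. For a matrix game with $n$ rows and columns in total, entries in $[-1,1]$ and centered Laplace noise of scale $\sigma\le1$, a randomized algorithm with access to single entries needs only $n\poly(1/\sigma,1/\delta,\ln n)$ operations.
\end{corollary}
\begin{proof}
It suffices to achieve failure probability $O(\delta)$. Put $m_1=m_0+10\ln(1/\delta)$, so that $\Pr[m>m_1]\le\delta$. Apply Lemma~\ref{lem-margin}(a) with $k=n$, and choose $t$ so that its bound equals $\delta$. Outside the failure events, $z^*_j\ge t$ on $S$. Run Algorithm~\ref{alg-main} until $r<\lambda_{\min}t/2$. Then $S$ is the set of coordinates where the unscaled center exceeds $t/2$, so the face $F$ is known.

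On the affine hull of $F$, the equations $W^\T(q-Bu)=0$ form a non-singular $m\times m$ system with solution $u^*$. Here $W$ is the basis from the proof of Lemma~\ref{lem-face}, and each of its columns is found by one pass through the tree. The system is built and solved in $O(m\nnz(A)+m^2n+m^3)$ operations.

For a matrix game, \eqref{eq-support} allows $k=2(m_1+1)$, so $1/t=\poly(1/\sigma,1/\delta)$. By Lemma~\ref{lem-test}, any point with error at most $t^2/(32\kappa)$ identifies $S$. With probability $1-\delta$, all perturbed entries are $O(\ln(n/\delta))$. The algorithm of Grigoriadis and Khachiyan~\cite{grigoriadis} reaches error $\e$ in a game with entries in $[-1,1]$ in $O(\e^{-2}n\ln n)$ expected operations. Apply it after rescaling, and use Markov's inequality for its running time. The final linear system involves only rows and columns in $S$.
\end{proof}

\subsection{The original centering trick}

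Now let all weights be one, so that $u=z$. Put $\kl(a,b)=a\ln(a/b)-a+b$. Summed over the players, the prox-function of~\cite{habara} centered at $c\in\ri U$ is
\[
D(v,c)=\sum_{I,a}\Big(w_I-\sum_{p(I')=(I,a)}w_{I'}\Big)\kl(v_{I,a},c_{I,a}).
\]
Its coefficients lie in $[1,M]$. By~\cite[Section 5]{habara}, the part of each player is $1/(M+1)$-strongly convex in the $L_1$-norm, and an EGT iteration takes $O(\nnz(A)+n)$ operations. Let $c^0$ be the minimizer of the uncentered prox-function. By~\cite[Theorem 5.3]{habara},
\[
D(v,c^0)\le\beta_0:=(M+2)\ln(n+1)\qquad\forall v\in U.
\]
Let $c^{i+1}$ be the output of $K'$ iterations of EGT with the prox-function $D(\cdot,c^i)$ and the step sizes of Section~\ref{sec-egt}. All these centers lie in $\ri U$.

\begin{theorem}
\label{thm-original}
For a $\sigma$-perturbed game with unit weights, there is $K'=\poly(M,\rho,1/\delta,\ln n)$ such that, with probability at least $1-\delta$,
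\[
\frac{\norm{c^i-u^*}_1^2}{4(M+1)}\le D(u^*,c^i)\le2^{-i}\beta_0\qquad\forall i\ge0.
\]
\end{theorem}
\begin{proof}
The first inequality is strong convexity. For the second, use Theorems~\ref{thm-pure} and~\ref{thm-kappa}, both parts of Lemma~\ref{lem-margin}, and~\eqref{eq-support}, allowing failure probability $\delta/4$ for each of the four events. We obtain deterministic numbers $\kappa,\gamma,\gamma'$ such that $L\kappa$, $1/\gamma$ and $L/\gamma'$ are $\poly(M,\rho,1/\delta,\ln n)$, and with probability at least $1-\delta$:
\begin{itemize}
\item the condition number is at most $\kappa$;
\item $u_j^*\ge\gamma$ for all $j\in S$;
\item $G(v,u^*)\ge\gamma'$ for every vertex $v$ not supported in $S$.
\end{itemize}
Define
\[
\vartheta=\min\Big\{\frac{\gamma}{4\sqrt{\beta_0}},\ \frac{\gamma'}{8LM\sqrt{\beta_0}},\ \sqrt{\frac\gamma{32M}}\Big\},\qquad
\mu=\min\Big\{\frac{\vartheta^2}{3\kappa},\ \frac{\gamma'}{4M^2}\Big\}.
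\]
Choose $K'=O(1+ML/\mu)$ so that the output $\bar u$ of a run with center $c$ satisfies $G(\bar u,v)\le\mu D(v,c)$ for all $v\in U$. Suppose that $D(u^*,c)\le\beta$ with $0<\beta\le\beta_0$. We show that $D(u^*,\bar u)\le\beta/2$.

Write $\bar u$ as a convex combination of vertices, each of which has at most $M$ ones. This gives
\begin{equation}
\frac{\gamma'}M\sum_{j\notin S}\bar u_j\le G(\bar u,u^*)\le\mu\beta.\label{eq-off}
\end{equation}

Apply Lemma~\ref{lem-test} to $\bar u$ with $b=\vartheta\sqrt\beta/\kappa$. It gives $\Delta$ and $v$ with $\norm{v-u^*}_1\le\vartheta\sqrt\beta\le\gamma/4$. The point $v$ maximizes the linear function with coefficients $g(v)+\Delta$, and
\[
\norm{g(v)+\Delta-g(u^*)}_\infty\le2L\kappa b\le\gamma'/(4M).
\]
For this function, every vertex not supported in $S$ is worse than $u^*$ by at least $\gamma'/2$. Hence $v$ is supported in $S$.

For $j\in S$, put $v_j'=2u_j^*-v_j\ge0$. Since $\kl(a,a')\le(a-a')^2/a'$,
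\[
\kl(v_j,c_j)+\kl(v'_j,c_j)-2\kl(u_j^*,c_j)=\kl(v_j,u_j^*)+\kl(v_j',u_j^*)\le\frac{2(v_j-u_j^*)^2}\gamma.
\]
Dropping the non-negative term $\kl(v'_j,c_j)$ and summing gives $D(v,c)\le2\beta+2M\vartheta^2\beta/\gamma\le3\beta$. Lemma~\ref{lem-test} now yields
\[
\norm{\bar u-u^*}_1\le\kappa b+3\mu\beta/b\le2\vartheta\sqrt\beta\le\gamma/2.
\]
In particular, $\bar u_j\ge\gamma/2$ on $S$. Together with~\eqref{eq-off} and $\kl(0,a)=a$, this gives
\[
D(u^*,\bar u)\le M\Big(\frac2\gamma\norm{\bar u-u^*}_1^2+\sum_{j\notin S}\bar u_j\Big)\le\frac{8M\vartheta^2}\gamma\beta+\frac{M^2\mu}{\gamma'}\beta\le\frac\beta2.\qedhere
\]
\end{proof}

\section{Conclusions}
\label{sec-conclusions}

We showed that random linear terms make the equilibrium of a zero-sum game nearly pure and well conditioned from the $L_\infty$-norm to the $L_1$-norm, with bounds polynomial in $h$ and $LM/\sigma$. Repeated centering then converges linearly, and apart from these parameters the size of the game enters the rate only through $\ln n$. This gives a proof, in a smoothed model, that the centering trick accelerates EGT.

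The results concern the perturbed game. We did not optimize the exponents, and the stage lengths are too large to guide an implementation. For the original prox-function we treated unit weights and fixed step sizes, but not the adaptive step sizes used in the experiments of~\cite{habara}. It remains open whether similar bounds hold for sequential games in which only the leaf payoffs are perturbed.

\appendix

\section{Subproblem for the centered prox-function}
\label{app-prox}

We compute $\nabla d^*(\xi)$ for~\eqref{eq-prox} by the type of recursion used for the Euclidean prox-function in~\cite{gilpin}. The task is to minimize $\sum_jf_j(z_j)$ over $Q$, where $f_j(s)=\psi(\lambda_js-c_j)-\xi_j\lambda_js$. For $s\ge0$, define
\[
F_{I,a}(s)=f_{I,a}(s)+\sum_{p(I')=(I,a)}F_{I'}(s),\qquad
F_I(s)=\min_{s_a\ge0,\ \sum_as_a=s}\ \sum_aF_{I,a}(s_a).
\]
We claim that all the derivatives $F'_{I,a}$ and $F'_I$ are continuous, strictly increasing, unbounded and piecewise linear on $[0,\infty)$. This holds for $f_j'$ and is preserved by sums.

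Let $s_a(\tau)$ be the inverse of $F'_{I,a}$, extended by zero for $\tau\le F'_{I,a}(0)$. By the optimality conditions, the minimizer defining $F_I(s)$ is $(s_a(\tau))_a$, where $\sum_as_a(\tau)=s$. Moreover, $F_I'$ is the inverse of $\sum_as_a(\tau)$ on the range $\tau\ge\min_aF'_{I,a}(0)$. This proves the claim by induction.

Each derivative has $O(\ln n)$ breakpoints per sequence in its subtree. Sums and inverses are computed by sorting and scanning the breakpoints. One level of the tree therefore takes $O(n\ln^2n)$ operations, and there are $H$ levels. A top-down pass then sets $z_{I,a}=s_a(F_I'(z_{p(I)}))$.

\section{Instances showing the limits of the bounds}
\label{app-limits}

The first three instances use centered Laplace noise with small $\sigma$.

\subsection{The exponent in Theorem~\ref{thm-pure}}

Let $\bar A$ be a Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^\T-2\mathrm I$, and let $k$ be its order. It is symmetric with entries $\pm1$, and it satisfies $\bar A^2=k\mathrm I$ and $\bar A\mathbf 1=\sqrt k\,\mathbf 1$. With $\Pi=\mathrm I-\mathbf 1\mathbf 1^\T/k$, put
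\[
x=(\mathbf 1-\bar A\Pi q_2)/k,\qquad y=(\mathbf 1+\bar A\Pi q_1)/k.
\]
Both vectors sum to one and make the opponent indifferent between all actions. The entries of $\bar A\Pi$ are at most $2$ in absolute value. By Bernstein's inequality, with probability at least $1/2$ both norms $\norm{\bar A\Pi q_i}_\infty$ are $O(\sigma\sqrt{k\ln k})$. If $k\ln k$ is a small enough multiple of $\sigma^{-2}$, then $(x,y)$ is a fully mixed equilibrium. Hence $\E m=\Omega(\sigma^{-2}/\ln(1/\sigma))$ for this matrix game.

\subsection{Correlated types}

Let chance publicly select one of $k$ equally likely copies of matching pennies. This is a Bayesian game with $C=k$. For $\sigma\le1/10$, each copy stays mixed with probability at least $1/2$, so $\E m\ge k$. Some restriction on the prior is therefore necessary for a bound that is independent of the number of types.

\subsection{The dependence on the noise}

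In a matrix game, a product with the perturbed matrix can be simulated by one product with the original matrix. With high probability, a point with error $\sigma$ in the perturbed game has error $O(\sigma\ln n)$ in the original game. By~\cite{wu}, randomized algorithms need $\e^{-2/3}/\poly(\ln(1/\e))$ products to reach error $\e$ with probability $2/3$, in dimension $\poly(1/\e)$. Hence the power of $1/\sigma$ in Theorem~\ref{thm-main} cannot be reduced below $2/3$.

\subsection{EGT without centering}

Take unit weights, and run the iteration of Section~\ref{sec-egt} with the fixed prox-function $D(\cdot,c^0)$. Every shrinking step replaces $u$ by $(1-\tau)u+\tau v$ for some $v\in U$. Let $u^{(k)}$ be the iterate with $\mu=L/(\nu k)$. It is a convex combination in which the initial point $u^{(1)}\in\ri U$ has weight $k^{-2}$. Since $G(\cdot,u^*)$ is affine and non-negative,
\[
\e(u^{(k)})\ge G(u^{(k)},u^*)\ge k^{-2}\,G(u^{(1)},u^*).
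\]
By Lemma~\ref{lem-margin}(b), the last factor is almost surely positive whenever $S\ne\Sigma$. By~\eqref{eq-support}, this is the case once $n>(m+1)M$. The linear rate in Theorem~\ref{thm-original} is therefore due to the centering.

\end{document}
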